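# Equilibrium Problems and Nonexpansive Semigroups without a Common Solution: An Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Wu and Cheng (2014), with convergent resolvent parameters, when the equilibrium problem and the nonexpansive semigroup need not have a common solution. The equilibrium problem may have its own constraint set or an extended-valued convex term. In an infinite-dimensional Hilbert space, we determine the problems for which the iteration converges weakly for every semigroup on the whole space with a nonempty bounded fixed point set. Apart from the trivial problem, they are those whose resolvent is compact and whose nonzero linear perturbations each have at most one solution. Only the trivial problem gives strong convergence for every such semigroup.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\mathcal S=\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$. Thus the maps $T(t):C\to C$ are $1$-Lipschitz, $T(0)=I$, $T(s+t)=T(s)T(t)$, and the orbits are continuous. Write $F(\mathcal S)$ for the common fixed point set and
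$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds .\tag{1}$$

Let $K\subset C$ be nonempty, closed, and convex. A point $z\in K$ solves the equilibrium problem for $f:K\times K\to\mathbb R$ if $f(z,\cdot)\ge0$ on $K$. The usual hypotheses are these:

(A1) $f$ vanishes on the diagonal;

(A2) $f(x,y)+f(y,x)\le0$ on $K\times K$;

(A3) $f$ is upper hemicontinuous in its first variable;

(A4) $f$ is convex and lower semicontinuous in its second variable.

By [2, 3] and Minty's theorem, the operator
$$Bz=\{h\in H:f(z,y)\ge\langle h,y-z\rangle\ \ \forall y\in K\},\qquad z\in K,\tag{2}$$
is maximal monotone. Its zeros are the equilibria, and $J_s=(I+sB)^{-1}$ is the resolvent of $f$. For $K=H$, a mixed problem with a proper lower semicontinuous convex term $\varphi$ corresponds to $B+\partial\varphi$. To cover both cases, we let $B$ be any maximal monotone operator with domain in $C$, and we put $\Omega=F(\mathcal S)\cap B^{-1}0$.

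Wu and Cheng [1] considered, for $u\in H$ and $x_1\in C$, the iteration
$$\begin{aligned}z_n&=J_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big),\\ x_{n+1}&=(1-\beta_n)x_n+\beta_n\sigma_{t_n}z_n .\end{aligned}\tag{3}$$
We fix once and for all $\alpha_n,\beta_n\in(0,1)$ and $r_n,t_n>0$ such that

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C3) $r_n\to r\in(0,\infty)$;

(C4) $t_n\to\infty$ and $|t_{n+1}-t_n|/t_{n+1}\to0$.

For the operator (2) with $K=C$, they proved that $x_n\to P_\Omega u$ if $\Omega\ne\emptyset$, under a weaker form of (C3). A common solution is also assumed in the related methods [4, 5] and in the recent sharp parameter results of Sulaver [6].

In their last section, Wu and Cheng observe that the common solution set in a theorem of Shehu [7] is a singleton. From this they deduce weak convergence, and then strong convergence. When one of the problems already determines its solution, however, the existence of a common solution is a coincidence. This suggests a question: *for which equilibrium problems does (3) converge whatever the semigroup, and is uniqueness enough?*

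For two resolvents, inconsistency causes little trouble. Their alternating iteration converges weakly whenever the composition has a fixed point; see Bauschke, Combettes, and Reich [8], and see [9] for recent work on inconsistent feasibility. These results do not apply to (3), since $\sigma_{t_n}$ changes with $n$ and in general converges only weakly. Counterexamples to strong convergence of orbits and of their means are given in [10–14], but the sequences in those examples still converge weakly.

Our answer involves two conditions on $B$, where $J=J_r$:

(P1) $J$ is compact, that is, it maps bounded sets to relatively compact sets;

(P2) $B^{-1}h$ has at most one point for each $h\neq0$.

For the operator (2), condition (P2) says that every perturbed bifunction $f(z,y)-\langle h,y-z\rangle$ with $h\ne0$ has at most one equilibrium.

Suppose that $C=H$ is infinite-dimensional and $B\ne0$. We prove that (3) converges weakly for every semigroup with a nonempty bounded fixed point set if and only if (P1) and (P2) hold. Sufficiency is proved in Section 3, for arbitrary $H$ and $C$. Section 4 shows that *every* nonzero operator violating either condition admits a counterexample, and Section 5 gives the criterion and its consequences.

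## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_D$ is the metric projection onto a closed convex set $D$. Put $\beta=\inf\beta_n>0$. The resolvent is firmly nonexpansive:
$$\|Jx-Jy\|^2\le\langle x-y,Jx-Jy\rangle .\tag{4}$$
In particular, under (P1), $x_k\rightharpoonup x$ implies $Jx_k\to Jx$. The resolvent identity gives
$$\|z_n-Jx_n\|\le\alpha_n\|u-x_n\|+\frac{|r_n-r|}{r}\|x_n-Jx_n\|.\tag{5}$$

A *$\delta$-block* is a finite set of at least $1/\delta$ consecutive indices on which $\alpha_n+|r_n-r|\le\delta$. There are $\delta$-blocks beyond any given index. Since $\alpha_n>0$, any sequence of $\delta_k$-blocks with $\delta_k\to0$ moves off to infinity.

**Lemma 1** (see [15]). *If $F(\mathcal S)\ne\emptyset$, then for every $x\in C$ the means $\sigma_tx$ converge weakly, as $t\to\infty$, to a point $Qx\in F(\mathcal S)$.*

The map $Q$ is a nonexpansive retraction, by weak lower semicontinuity of the norm.

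**Lemma 2** (see [16]). *Let $\{x_n\}$ and $\{v_n\}$ be bounded, with $x_{n+1}=(1-\beta_n)x_n+\beta_nv_n$. If (C2) holds and $\|v_{n+1}-v_n\|\le\|x_{n+1}-x_n\|+o(1)$, then $v_n-x_n\to0$.*

**Lemma 3** (see [17]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 4** (see [18, Chapters II and III]).

(i) *A monotone operator with bounded range has a maximal monotone extension with bounded range. Such an extension has domain $H$.*

(ii) *Adding an everywhere defined Lipschitz monotone map preserves maximal monotonicity.*

(iii) *A maximal monotone operator $A$ with domain $H$ is locally bounded. It generates a nonexpansive semigroup on $H$ with fixed point set $A^{-1}0$, whose orbits are the unique Lipschitz solutions of $\dot z\in-Az$ a.e.*

**Lemma 5.** *Let $A$ be as in Lemma 4(iii). Suppose that $0\in A0$ and*
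$$\langle a,z\rangle\ge\|z\|^2-R_1\|z\|\qquad(a\in Az).\tag{6}$$
*Then its semigroup has a nonempty bounded fixed point set, and every sequence (3) satisfies $\limsup\|x_n\|\le R_1$.*

*Proof.* By (6), $\|T(t)z\|\le R_1+e^{-t}\|z\|$. This proves the first claim and gives $\|\sigma_tz\|\le R_1+\|z\|/t$. Also $\|z_n\|\le\|x_n\|+c$ for some constant $c$. Hence
$$\|x_{n+1}\|\le\big(1-\beta_n(1-1/t_n)\big)\|x_n\|+\beta_n(R_1+c/t_n),$$
and the second claim follows from $\beta_n\ge\beta$ and $t_n\to\infty$. □

## 3. A Convergence Theorem

**Theorem 6.** *Assume (P1) and (P2). Let $\mathcal S$ be a nonexpansive semigroup on $C$ with $F(\mathcal S)\ne\emptyset$, and let $\{x_n\}$, $\{z_n\}$ be given by (3) under (C1)–(C4).*

(i) *If $\Omega\ne\emptyset$, then $x_n\to P_\Omega u$.*

(ii) *If $\Omega=\emptyset$ and $QJ$ has a fixed point $\bar x$, then $\bar x$ is unique, $x_n\rightharpoonup\bar x$, and $z_n\to J\bar x$.*

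(iii) *If $QJ$ has no fixed point, then $\{x_n\}$ is unbounded. This case does not occur when $F(\mathcal S)$ is bounded.*

*Proof.* We first study a truncated iteration. Let $D$ be a closed ball centered at some $p\in F(\mathcal S)$. Starting from $x_1'=x_1$, define $z_n'$ from $x_n'$ as in (3), and set
$$v_n=P_D\sigma_{t_n}z_n',\qquad x_{n+1}'=(1-\beta_n)x_n'+\beta_nv_n .$$
These sequences are bounded, so $z_n'-Jx_n'\to0$ by (5). As in [1, (16)],
$$\|\sigma_tz-\sigma_sz\|\le\frac{2|t-s|}{t}\|z-p\|.$$
Therefore $\|v_{n+1}-v_n\|\le\|x_{n+1}'-x_n'\|+o(1)$, and Lemma 2 gives $v_n-x_n'\to0$.

Suppose that $x_{n_j}'\rightharpoonup x$. Then $z_{n_j}'\to Jx$ by (P1), and so $\sigma_{t_{n_j}}z_{n_j}'\rightharpoonup QJx$. Since $P_D$ is a radial retraction,
$$x-p=\lambda(QJx-p)\quad\text{for some }\lambda\in[0,1].\tag{7}$$

If $\{x_n\}$ is bounded, we can take $D$ so large that the truncation never acts. Then $x_n'=x_n$ and $\lambda=1$. Hence every weak cluster point of a bounded sequence (3) is fixed by $QJ$. This proves the first part of (iii). The second part is Browder's fixed point theorem for $QJ:F(\mathcal S)\to F(\mathcal S)$.

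Now let $p=QJp$ and let $x$ satisfy (7). By (4),
$$\|x-p\|^2\le\|Jx-Jp\|^2\le\|x-p\|^2-\|(x-Jx)-(p-Jp)\|^2,$$
so that
$$x-Jx=p-Jp.\tag{8}$$

For (ii), take $p=\bar x$. Since $\Omega=\emptyset$, the vector $h=(\bar x-J\bar x)/r$ is nonzero. By (8), both $Jx$ and $J\bar x$ lie in $B^{-1}h$. Thus (P2) and (8) give $x=\bar x$. This proves that the fixed point is unique. It also shows that $x_n'\rightharpoonup\bar x$ and $z_n'\to J\bar x$, whatever the radius of $D$.

Choose that radius larger than $\|J\bar x-\bar x\|$. Since $\|\sigma_{t_n}z_n'-\bar x\|\le\|z_n'-\bar x\|$, the truncation eventually stops acting. Each step of (3) is nonexpansive, so $\|x_n-x_n'\|$ is eventually nonincreasing. Hence $\{x_n\}$ is bounded, its only weak cluster point is $\bar x$, and (ii) follows.

For (i), we finish as in [1]. Take $p=P_\Omega u$. The inequality $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|u-p\|\}$ gives boundedness. Every weak cluster point is fixed by $QJ$, and hence lies in $\Omega$ by (8). Thus $\limsup\langle u-p,x_n-p\rangle\le0$, and Lemma 3 applies to
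$$\|x_{n+1}-p\|^2\le(1-\alpha_n\beta_n)\|x_n-p\|^2+\alpha_n\beta_n\big[2(1-\alpha_n)\langle u-p,x_n-p\rangle+\alpha_n\|u-p\|^2\big].\qquad\square$$

## 4. Divergence Theorems

In this section $C=H$ is infinite-dimensional. The operator $B$ and the parameters are given, and only the semigroup is at our disposal. Translations and dilations of $H$ preserve the form of (3), so we use them freely.

### 4.1. Noncompact Resolvents

We first show that a failure of compactness can always be found on a ball that is small compared with the displacement of its center.

**Lemma 7.** *Suppose that $J\ne I$ is not compact, and let $\kappa>0$. Then there exist $p\in H$ and $v_k\rightharpoonup0$ such that*
$$\|v_k\|\le\kappa\|p-Jp\|,\qquad\inf_k\|J(p+v_k)-Jp\|>0 .$$

*Proof.* Suppose not. Then, for every $p$,
$$J(p+v_k)\to Jp\quad\text{whenever }v_k\rightharpoonup0\text{ and }\|v_k\|\le\kappa\|p-Jp\|.\tag{9}$$
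Since $J$ is not compact, there are $a,b\in H$, $\delta>0$, and $w_k\rightharpoonup0$ with $J(a+w_k)\rightharpoonup b$ and $\|J(a+w_k)-Ja\|\ge\delta$. By (4), $\liminf\langle J(a+w_k),w_k\rangle\ge\delta^2$. Put $W=\sup\|w_k\|$.

Let $p$ be any point with $M:=\kappa\|p-Jp\|/W\ge1$. Apply monotonicity of $J$ to $p+Mw_k$ and $a+w_k$, and use (9). In the limit we obtain
$$\Big(\frac{\kappa\|p-Jp\|}{W}-1\Big)\delta^2\le\langle Jp-b,p-a\rangle .\tag{10}$$

Choose $p_0$ with $g=\|p_0-Jp_0\|>0$, and let $0<\varepsilon<\min\{g/2,\kappa\delta^2/W\}$. Take an orthonormal sequence $\{e_k\}$ orthogonal to $p_0-Jp_0$ and $Jp_0-b$. We choose increasing indices $k_j$ such that
$$p_{j+1}=p_j+\frac{\kappa g}{2}e_{k_j},\qquad\|Jp_{j+1}-Jp_j\|\le2^{-j-1}\varepsilon .$$
This is possible by (9), because inductively $\|p_j-Jp_j\|\ge\|p_j-Jp_0\|-\varepsilon\ge g/2$.

Now $\|p_j\|\to\infty$, $\|Jp_j-Jp_0\|\le\varepsilon$, and
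$$\langle Jp_j-b,p_j-a\rangle\le\langle Jp_0-b,p_0-a\rangle+\varepsilon\|p_j-a\|.$$
Put $p=p_j$ in (10), divide by $\|p_j\|$, and let $j\to\infty$. This gives $\kappa\delta^2/W\le\varepsilon$, a contradiction. □

The next lemma imitates successive projections by one gradient flow. Building a flow from stages with different time scales goes back to Baillon's example [11].

**Lemma 8.** *Let $K_1\supset K_2\supset\cdots$ be closed convex sets containing $0$ and lying in $\{\|z\|\le R_1\}$. Put $\Pi_j=P_{K_j}\cdots P_{K_1}$, and let $R,\delta>0$. There are summable weights $\varepsilon_j>0$ and $(1/j)$-blocks $I_j$ such that the gradient flow of $\frac12\sum_j\varepsilon_j\operatorname{dist}(\cdot,K_j)^2$ satisfies*
$$\|\sigma_{t_n}z-\Pi_jz\|\le\delta\qquad(n\in I_j,\ \|z\|\le R).\tag{11}$$
*Its fixed point set is $\bigcap_jK_j$, and Lemma 5 applies to it.*

*Proof.* Let $T_j$ be generated by $A_j=\sum_{i\le j}\varepsilon_i(I-P_{K_i})$, for $0\le j\le\infty$. Throughout, $\|z\|\le R$. All these flows preserve this ball, and $\|z-P_{K_i}z\|\le R$ on it. Monotonicity gives
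$$\|T_m(t)z-T_j(t)z\|\le tR\sum_{j<i\le m}\varepsilon_i\qquad(j<m\le\infty).\tag{12}$$

We choose $\varepsilon_j$ and times $s_j$ inductively so that
$$\|T_j(t)z-\Pi_jz\|\le(1-2^{-j})\delta/3\qquad(t\ge s_j).\tag{13}$$
Begin with $K_0=H$, $\Pi_0=I$, and $s_0=0$. Since $A_j$ vanishes on $K_j$, for $y\in K_j$ we have
$$T_{j+1}(t)y=P_{K_{j+1}}y+e^{-\varepsilon_{j+1}t}(y-P_{K_{j+1}}y).$$
Take $y=\Pi_jz$ and use (12) and (13):
$$\|T_{j+1}(s_j+t)z-\Pi_{j+1}z\|\le(1-2^{-j})\delta/3+s_jR\varepsilon_{j+1}+Re^{-\varepsilon_{j+1}t}.$$
Thus every sufficiently small $\varepsilon_{j+1}$ admits a suitable $s_{j+1}$. Since $s_0=0$, we may take $\varepsilon_1=1$.

Once $s_j$ is chosen, take $I_j$ so far out that $2Rs_j/t_n\le\delta/3$ on it. Then require the later weights to satisfy
$$\varepsilon_i\le2^{-i}\delta\big/\big(3R\max_{n\in I_j}t_n\big)\qquad(i>j).$$
Each weight is subject to finitely many restrictions. Averaging (12) and (13) proves (11). The minimizers of the function are the points of $\bigcap K_j$, and (6) follows from $\langle A_\infty z,z\rangle\ge\langle z-P_{K_1}z,z\rangle$, valid for all $z\in H$. □

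**Theorem 9.** *Let $C=H$ be infinite-dimensional, let $B\ne0$, and assume (C1)–(C4).*

(i) *There is a convex function with Lipschitz gradient and a unique minimizer for whose gradient flow no sequence (3) converges strongly.*

(ii) *If (P1) fails, there is a convex function with Lipschitz gradient, minimized exactly on a segment, for whose gradient flow no sequence (3) converges weakly.*

*Proof.* **Step 1: a spiral.** We use a spiral of the kind found in [10, 12]. Let $e_0,e_1,\dots$ be orthonormal. Divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+1}$ equal arcs, and list all division points in order as $g_0=e_0,g_1,\dots$. The squares of the angles are summable, so
$$\Lambda=\prod_i\langle g_i,g_{i+1}\rangle^{-1}$$
is a finite absolute constant. Given $\rho>0$, put
$$\rho_0=\Lambda\rho,\quad\rho_{i+1}=\rho_i\langle g_i,g_{i+1}\rangle,\quad a_i=\rho_ig_i,\quad L_i=\overline{\operatorname{conv}}\{0,a_i,a_{i+1},\dots\}.$$
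Then $\rho_i\downarrow\rho$, $\bigcap L_i=\{0\}$, and $\langle e_0,\cdot\rangle\le\rho_0/2$ on $L_1$.

Write $g_{i+1}=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}$ with $0<\vartheta\le\pi/2$. The vector $a_i-a_{i+1}$ is a positive multiple of $\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1}$. It is orthogonal to $a_{i+1}$ and has nonpositive inner product with all later $a_m$. Hence
$$P_{L_{i+1}}a_i=a_{i+1}.\tag{14}$$

**Step 2: placing the spiral.** For (ii), apply Lemma 7 with $\kappa=1/(40\Lambda)$ and translate so that $p=0$. Write $J0=Ge_0$ with $G>0$ and $\|e_0\|=1$, and fix a unit vector $e\perp e_0$. Along a subsequence,
$$\|v_k\|\to\rho>0,\qquad Jv_k\rightharpoonup b,\qquad\|Jv_k-b\|\to\omega\le2\rho .$$
Here $\omega>0$, since otherwise (4) would give $Jv_k\to J0$. Also $G\ge40\rho_0$.

Passing to further subsequences and applying the Gram–Schmidt process, we obtain two orthonormal sequences $\{e_k\}_{k\ge1}$ and $\{w_k\}_{k\ge1}$, both orthogonal to $e_0,e,b$, with $v_k-\rho e_k\to0$ and $Jv_k-b-\omega w_k\to0$. Thus
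$$J(\rho e_k)-b-\omega w_k\to0.\tag{15}$$
Set $\gamma=\omega/8$ and $\eta=\omega^2/(128\rho_0)\le\omega/64$, and define
$$b_k=a_0+\gamma w_k+(-1)^k\eta e,\qquad V=\overline{\operatorname{conv}}\{a_0\pm\eta e,\ b_1,b_2,\dots\},$$
$$K_{i+2}=L_i+[-\eta,\eta]e\quad(i\ge0),\qquad K_1=\overline{\operatorname{conv}}(V\cup K_3).$$
These sets decrease, lie in $\{\|z\|\le2\rho_0\}$, and have intersection $[-\eta,\eta]e$.

**Step 3: the projections.** Let $\|z-Ge_0\|\le3\rho_0$. For $v\in V$ and $y\in K_3$,
$$\langle z-v,y-v\rangle\le-G\rho_0/2+5\rho_0\cdot4\rho_0\le0 .$$
Therefore $P_{K_1}z=P_Vz$, which is within $\gamma+\eta$ of $a_0$. By (14),
$$\|\Pi_{i+2}z-a_i\|\le\gamma+\eta .\tag{16}$$

Suppose also that $\|z-b-\omega w_k\|\le\omega/4$. Each generator $v\ne b_k$ of $V$ satisfies $v-b_k=\gamma(w-w_k)+se$, where $|s|\le2\eta$ and $w$ is either $0$ or some $w_j$ with $j\ne k$. Since $|\langle z-b_k,e\rangle|\le4\rho_0$,
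$$\langle z-b_k,v-b_k\rangle\le\gamma\Big(-\omega+\gamma+\frac{\sqrt2\,\omega}{4}\Big)+8\eta\rho_0\le0 .$$
Hence $P_{K_1}z=b_k$. The later projections preserve its $e$-coordinate, so
$$\langle\Pi_jz,e\rangle=(-1)^k\eta\qquad(j\ge1).\tag{17}$$

**Step 4: the iteration.** Apply Lemma 8 with $R=G+3\rho_0$ and $\delta=\eta/2$, and consider any sequence (3). By Lemma 5 and (5), it is bounded and $\|z_n-Ge_0\|\le3\rho_0$ for large $n$.

Given $k$, let $i$ be the index with $g_i=e_k$. All $o(1)$ terms below refer to $k\to\infty$. By (11) and (16), $\|\sigma_{t_n}z_n-a_i\|\le\gamma+2\eta$ on $I_{i+2}$ for large $k$. Since $\beta_n\ge\beta$ and the block lengths tend to infinity, throughout the second half of this block we have
$$\|x_n-\rho e_k\|\le\gamma+2\eta+o(1).\tag{18}$$
By (5) and (15), it follows that $\|z_n-b-\omega w_k\|\le\omega/4$ there for large $k$. Now (11) and (17) give $(-1)^k\langle\sigma_{t_n}z_n,e\rangle\ge\eta/2$ on that half. At the end of the block, therefore,
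$$(-1)^k\langle x_n,e\rangle\ge\eta/2-o(1).$$
This proves (ii).

For (i), translate so that $J0=Ge_0\ne0$, put $\rho=G/(40\Lambda)$, and extend $e_0$ to any orthonormal sequence. Use the same sets with $\gamma=\eta=0$, and take $\delta=\rho/4$. Then (16) still holds. The argument for (18) gives $\|x_n-\rho e_k\|\le\rho/4+o(1)$ at the end of the block belonging to $e_k$. Hence $\{x_n\}$ is not Cauchy. □

### 4.2. Perturbed Problems with Several Solutions

If (P2) fails, then $J$ translates some segment by a nonzero vector. We shall construct a semigroup that carries the segment rigidly back, while displacing it along its own direction by small amounts of alternating sign.

A *motion* is a map $y(\theta,s)=c(\theta)+s\tau(\theta)$, defined for $\theta\ge0$ and $|s|\le\ell$, where $c,\tau$ are bounded, Lipschitz, and $C^2$ on each interval $[k-1,k]$, and
$$\|\tau\|=1,\qquad\langle\dot c,\tau\rangle=0,\qquad\lim_{\theta\to\infty}c(\theta)=0 .$$
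Dots denote right derivatives. The velocity $v(\theta,s)=\dot c(\theta)+s\dot\tau(\theta)$ is orthogonal to $\tau(\theta)$. Thus, for $\theta<\theta'$,
$$\Phi:=\langle v(\theta,s),y(\theta',s')-y(\theta,s)\rangle=\int_\theta^{\theta'}\langle v(\theta,s),v(\xi,s')\rangle\,d\xi .\tag{19}$$
Call the motion *forward* if, for every $b>0$,
$$\mu(b):=\inf\Big\{\frac{\Phi}{\theta'-\theta}:0\le\theta<\theta'\le b,\ |s|,|s'|\le\ell\Big\}>0 .\tag{20}$$

For a single curve, (20) is a strong form of self-contractedness; compare [19]. Slowing down a curve and then extending the resulting operator is also the idea of [13]. Here one change of time must work for a whole rigid segment.

**Lemma 10.** *Let $y$ be a forward motion, let $0<\theta_1<\theta_2<\cdots$ tend to infinity, and let $\delta_k>0$. There are a semigroup as in Lemma 5 and $\delta_k$-blocks $I_k$ such that*
$$\|\sigma_{t_n}y(0,s)-y(\theta_k,s)\|\le\delta_k\qquad(n\in I_k,\ |s|\le\ell).\tag{21}$$

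*Proof.* Let $M=\sup\|v\|$ and $R_1=\sup\|y\|$. Let $V(\theta)$ be the variation of $\dot c$ on $[0,\theta]$ plus $\ell$ times that of $\dot\tau$. As in (19),
$$\Phi^*:=\langle v(\theta',s'),y(\theta',s')-y(\theta,s)\rangle=\int_\theta^{\theta'}\langle v(\theta',s'),v(\xi,s)\rangle\,d\xi .$$
Both integrands are within $M(V(\theta')-V(\theta))$ of $\langle v(\theta,s),v(\theta',s')\rangle$. With the nondecreasing function $\kappa(\theta)=2M/\mu(\theta+1)$, we obtain
$$\Phi^*\le\Phi\,\big[1+\kappa(\theta')(V(\theta')-V(\theta))\big].$$
Let $g=\chi\exp(-\kappa V)$, where $\chi:[0,\infty)\to(0,1]$ is any nonincreasing function. Then
$$g(\theta)/g(\theta')\ge\exp\big(\kappa(\theta')(V(\theta')-V(\theta))\big),$$
so $g(\theta)\Phi\ge g(\theta')\Phi^*$. This is the monotonicity inequality for the pairs
$$\big(y(\theta,s),-g(\theta)v(\theta,s)\big).$$
For $\theta=\theta'$ the inequality holds with equality, since $v\perp\tau$. We may also adjoin $(0,0)$, as is seen by putting $s'=0$ and letting $\theta'\to\infty$ in $\Phi\ge0$.

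Extend this operator by Lemma 4(i), and add $I-P_D$, where $D=\{\|z\|\le R_1\}$. The sum satisfies the hypotheses of Lemma 5 and contains all the pairs above. By uniqueness of orbits,
$$T(t(\theta))y(0,s)=y(\theta,s),\qquad t(\theta)=\int_0^\theta\frac{d\xi}{g(\xi)} .$$

It remains to choose $\chi$. Let it equal $1$ before $\theta_1$ and a constant $\chi_k$ on $[\theta_k,\theta_{k+1})$. The time $t(\theta_k)$ depends only on the earlier constants. Choose $I_k$ so far out that $2R_1t(\theta_k)/t_n\le\delta_k/2$ on it. Then choose $\chi_k$, below the earlier constants, with $M\chi_k\max_{I_k}t_n\le\delta_k/2$. After time $t(\theta_k)$ the orbit has speed at most $M\chi_k$, and averaging gives (21). □

**Theorem 11.** *Let $C=H$ be infinite-dimensional, and assume (C1)–(C4). If (P1) holds and (P2) fails, then there is a nonexpansive semigroup on $H$, with a nonempty bounded fixed point set, for which no sequence (3) converges weakly.*

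*Proof.* For some $h\ne0$, the convex set $B^{-1}h$ contains a nondegenerate segment, and $J(z+rh)=z$ on it. After a translation and a dilation, there are unit vectors $d,e$, possibly parallel, and $0<\ell\le1/2$ such that
$$J(se)=2d+se\qquad(|s|\le\ell).\tag{22}$$
Let $e_*,e_3,e_4,\dots$ be orthonormal and orthogonal to $d,e$. The numerical choices in Steps 1–3 depend only on inner products. We may therefore postpone the actual choice of these vectors to Step 4.

**Step 1: a motion returning the segment.** Put
$$a(\theta)=\lambda\sum_{j\ge3}2^{-j}\big(j-\max\{\theta,2\}\big)_+e_j,\qquad w_k=\lambda\sum_{j\ge k}2^{-j}e_j,$$
where $\lambda>0$ makes $m=a(2)$ a unit vector. For $k\ge3$ we have $\dot a=-w_k$ on $[k-1,k)$. Moreover, $\langle w_j,w_k\rangle>0$, $\langle m,a(\theta)\rangle>0$, $\|a(\theta)\|\le1$, and $a(\theta)\to0$.

Let $U_\theta$ rotate $d$ toward $m$ through the angle $\pi\theta/2$, fixing $\{d,m\}^\perp$. Define
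$$\begin{aligned}c(\theta)&=d+U_\theta d,\quad\tau(\theta)=U_\theta e&&(0\le\theta\le1),\\ c(\theta)&=a(\theta)+\tfrac12(3-\theta)_+d&&(\theta\ge1).\end{aligned}$$
The vector $U_1e$ is orthogonal to $d$ and $e_*$. On $[1,2]$, let $\tau$ run at constant speed along the quarter circle from $U_1e$ to $e_*$. On $[2,3]$, let $\tau=e_*$. On $[3,4]$, let it run in the same way from $e_*$ to $e$. Thereafter let $\tau=e$.

On each piece $\dot c\perp\tau$. Hence this is a motion, and $y(0,s)=2d+se$.

**Step 2: the motion is forward for small $\ell$.** On $[1,\infty)$, any two values of $\dot c$ have nonnegative inner product. The product is positive for values taken on the same or adjacent unit intervals.

For $1\le\theta<4$, it follows that
$$\langle\dot c(\theta),c(\theta')-c(\theta)\rangle\ge c_0\min\{\theta'-\theta,1\}$$
with a constant $c_0>0$. Since $c$ and $\tau$ are bounded and Lipschitz, (19) differs from the left side by $O(\ell)\min\{\theta'-\theta,1\}$. Decreasing $\ell$ gives the required bound for these $\theta$.

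For $\theta\in[k-1,k)$ with $k\ge5$, the direction $\tau$ is constant from then on, and
$$\Phi\ge\|w_{k+1}\|^2\min\{\theta'-\theta,1\}.\tag{23}$$

Finally, let $0\le\theta<1$ and write $y'=y(\theta',s')$. Then
$$v(\theta,s)=\frac\pi2\big(1+s\langle e,d\rangle\big)U_\theta m,\qquad U_\theta m\perp y(\theta,s)-d .$$
So it suffices to bound
$$\Psi=\langle U_\theta m,y'-d\rangle=\cos\frac{\pi\theta}{2}\,\langle m,y'\rangle+\sin\frac{\pi\theta}{2}\,\big(1-\langle d,y'\rangle\big).$$
If $\theta'\le1$, then
$$\Psi=\big(1+s'\langle e,d\rangle\big)\sin\frac{\pi(\theta'-\theta)}2\ge\frac{\theta'-\theta}{2}.$$
If $\theta'\ge1$, use $\tau\perp m$ on $[2,\infty)$, $\tau\perp d$ on $[1,3]$, and $\ell\le1/2$ to get
$$\Psi\ge\tfrac12(1-\theta)\langle m,a(\theta')\rangle+\tfrac12\theta\min\{\theta'-1,1\}.$$
Since $\theta'-\theta=(1-\theta)\theta'+\theta(\theta'-1)$, this is at least a positive multiple of $\theta'-\theta$ whenever $\theta'$ is bounded. Thus (20) holds.

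**Step 3: alternating displacements.** Fix a smooth function $\psi$ supported in $(-1,0)$ with $\psi(-1/2)=1$ and $\psi'(-1/2)=0$. Successively for $k=5,6,\dots$, replace the motion on $[k-1,k]$ by
$$c(\theta)=a(\theta)+X_k\psi(\theta-k)e,\qquad\tau=\frac{\tilde\tau}{\|\tilde\tau\|},\quad\tilde\tau(\theta)=e+X_k\psi'(\theta-k)\frac{w_k}{\|w_k\|^2},$$
where $(-1)^kX_k>0$. The relation $\dot c\perp\tau$ is preserved. For fixed $k$, the changes in $c,\tau,\dot c,\dot\tau$ are uniformly $O(|X_k|)$. We require them to be at most $1/k$.

If $|X_k|$ is small enough, the $k$th modification also preserves (20):

- For $\theta'\le k+1$, the quotient $\Phi/(\theta'-\theta)$ has a positive lower bound, and by (19) it changes by $O(|X_k|)$.
- For $\theta\in[k-1,k)$ and $\theta'>k+1$, the quantity $\Phi$ was at least $\|w_{k+1}\|^2$ by (23), and it changes by $O(|X_k|)$.
- For all other pairs, $\Phi$ is unchanged.

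The final motion agrees on $[0,k]$ with the $k$th modification, so it is forward. At $\theta_k=k-1/2$ it satisfies
$$y(\theta_k,s)=a(\theta_k)+(s+X_k)e.\tag{24}$$

**Step 4: choosing the vectors.** Put $\delta_k=|X_k|/k$. By (P1), the set
$$\{J(se+w)-J(se):s=\pm\ell,\ \|w\|\le1\}$$
has a finite $\delta_k^2$-net. Let $E_k$ be the span of this net. By (4),
$$\|J(se+w)-J(se)\|\le\delta_k\qquad(s=\pm\ell,\ \|w\|\le1,\ w\perp E_k).\tag{25}$$
Choose $e_*,e_3,e_4,\dots$ successively, with $e_j\perp E_k$ whenever $5\le k\le j$. Then $a(\theta_k)\perp E_k$.

Apply Lemma 10 to $\theta_k,\delta_k$ for $k\ge5$, and put $q_k=a(\theta_k)+(-1)^k\ell e$. Combining (21), (22), (24), and (25), we obtain
$$\|\sigma_{t_n}Jq_k-q_k-X_ke\|\le2\delta_k\qquad(n\in I_k).\tag{26}$$

**Step 5: the iteration.** Every sequence (3) is bounded by Lemma 5. By (5) and (26), there is a constant $M_1$, independent of $k$, such that
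$$\|x_{n+1}-q_k-\beta_nX_ke\|\le\|x_n-q_k\|+M_1\delta_k\qquad(n\in I_k).$$
Squaring gives, with another such constant $M_2$,
$$\|x_{n+1}-q_k\|^2\le\|x_n-q_k\|^2+2\beta_n|X_k|\big((-1)^k\langle x_{n+1},e\rangle-\ell\big)+M_2\delta_k .$$

Suppose that $(-1)^k\langle x_{n+1},e\rangle\le\ell/2$ for all $n\in I_k$. Then each step of the block decreases $\|x_n-q_k\|^2$ by at least $(\beta\ell k-M_2)\delta_k$, and there are at least $1/\delta_k$ steps. For large $k$ this contradicts the boundedness of $\{x_n\}$ and $\{q_k\}$. Hence
$$\liminf\langle x_n,e\rangle\le-\ell/2<\ell/2\le\limsup\langle x_n,e\rangle .\qquad\square$$

## 5. The Convergence Criterion

**Theorem 12.** *Let $H$ be an infinite-dimensional real Hilbert space, let $B$ be maximal monotone on $H$, and fix parameters satisfying (C1)–(C4). Let $\mathcal S$ range over the nonexpansive semigroups on $H$ with $F(\mathcal S)$ nonempty and bounded. The following are equivalent:*

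(a) *for every $\mathcal S$ and all $u,x_1$, the sequence $\{x_n\}$ in (3) converges weakly;*

(b) *for every $\mathcal S$, it converges weakly for some $u,x_1$;*

(c) *either $B=0$, or (P1) and (P2) hold.*

*With strong convergence in place of weak convergence, each of (a) and (b) is equivalent to $B=0$.*

*Proof.* If $B=0$, then $\Omega=F(\mathcal S)$, and [1, Theorem 7] with $f=0$ gives strong convergence. Together with Theorem 6, this shows that (c) implies (a). Clearly (a) implies (b). Theorems 9(ii) and 11 show that (b) implies (c). The last assertion follows from Theorem 9(i). □

*Remark 13.* Let $D\subset\mathbb R^N$ be a bounded Lipschitz domain and $H=L^2(D)$. Let $B=\partial\varphi$, where $\varphi(y)=\frac12\int_D|\nabla y|^2$ on a nonempty closed convex set $M\subset H^1(D)$ and $\varphi=+\infty$ elsewhere. Rellich's theorem gives (P1). If $M\subset H_0^1(D)$, as in the Dirichlet and obstacle problems, then $\varphi$ is strictly convex on $M$, so (P2) and (a) hold. For the Neumann problem, $M=H^1(D)$, constants can be added to solutions, so (P2) and (b) fail.

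*Remark 14.* For $f=0$ on $K$ we have $J=P_K$. In $\ell^2$, the ellipsoid $K=\{\sum j^2\xi_j^2\le1\}$ satisfies (c). The Hilbert cube $K=\{|\xi_j|\le1/j\ \forall j\}$ does not, although it is also compact.

*Remark 15.* We assume (C3) because the limit in Theorem 6(ii) can depend on $r$. In $\mathbb R^2$, take $B(\xi_1,\xi_2)=(\xi_1,2\xi_2)$ and $T(t)=P+e^{-t}(I-P)$, where $P$ projects onto the line $\xi_1+\xi_2=1$. The limit is the point of that line with $\xi_1/\xi_2=(2+2r)/(1+2r)$.

*Remark 16.* In finite dimensions (P1) is automatic, and Theorem 6 gives convergence under (P2) whenever $F(\mathcal S)$ is nonempty and bounded. We do not claim a converse in finite dimensions, or for semigroups on a prescribed proper subset of $H$.

Finally, we return to the setting of [1] with $K=C=H$. There the assumption of a common solution cannot be dropped for any nonzero bifunction.

**Corollary 17.** *Let $H$ be infinite-dimensional, assume (C1)–(C4), and let $f:H\times H\to\mathbb R$ satisfy (A1)–(A4), with $f\not\equiv0$. Then there is a convex function with Lipschitz gradient, minimized exactly on a segment, for whose gradient flow every sequence (3) is bounded and none converges weakly.*

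*Proof.* Each $f(z,\cdot)$ is finite, convex, and lower semicontinuous on $H$, so it is subdifferentiable at $z$. The operator (2) therefore has domain $H$. By Lemma 4(iii), it is bounded on some ball $U$ of positive radius. Since $J$ maps the bounded set $(I+rB)U$ onto $U$, condition (P1) fails.

If $B=0$, then $f\ge0$, and (A2) gives $f\equiv0$. Hence $B\ne0$, and Theorem 9(ii) applies. Boundedness follows from Lemma 5. □

In particular, uniqueness of the equilibrium is not enough. Corollary 17 covers every strongly monotone bifunction on $H\times H$ satisfying (A1)–(A4). It also covers $f(x,y)=\|y\|^2-\|x\|^2$, the Hilbert space version of the example in [1, Remark 8].

## References

[1] H.-C. Wu and C.-Z. Cheng, "Approximations for equilibrium problems and nonexpansive semigroups," *Abstract and Applied Analysis*, vol. 2014, Article ID 351372, 2014.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

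[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] N. Buong and N. D. Duong, "Weak convergence theorem for an equilibrium problem and a nonexpansive semigroup in Hilbert spaces," *International Mathematical Forum*, vol. 5, pp. 2775–2786, 2010.

[5] F. Cianciaruso, G. Marino, and L. Muglia, "Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 146, pp. 491–509, 2010.

[6] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[7] Y. Shehu, "Iterative method for fixed point problem, variational inequality and generalized mixed equilibrium problems with applications," *Journal of Global Optimization*, vol. 52, pp. 57–77, 2012.

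[8] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

[9] R. Campoy, C. López-Pastor, and D. Torregrosa-Belén, "Graph splitting algorithms for inconsistent feasibility problems," arXiv:2611.02825, 2026.

[10] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[11] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[12] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[13] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

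[14] H. H. Bauschke and T. T. Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829, 2026.

[15] J.-B. Baillon and H. Brezis, "Une remarque sur le comportement asymptotique des semigroupes non linéaires," *Houston Journal of Mathematics*, vol. 2, pp. 5–7, 1976.

[16] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, vol. 2005, Article ID 685918, 2005.

[17] H.-K. Xu, "Another control condition in an iterative method for nonexpansive mappings," *Bulletin of the Australian Mathematical Society*, vol. 65, pp. 109–113, 2002.

[18] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[19] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proceedings of the American Mathematical Society*, vol. 147, pp. 2517–2531, 2019.
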